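\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[a4paper,margin=2.7cm]{geometry}

\newcommand{\g}[1]{\boldsymbol{#1}}
\newcommand{\I}[1]{\mathbf{1}_{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\xb}{\overline{\g x}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmax}{argmax}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\bf Globally optimal piecewise affine system identification\\ in almost linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the cost of computing a global minimizer of the error of a piecewise affine (PWA) model with $n$ modes on $N$ points in dimension $d$. Lauer showed that $\O(N^{dn(n-1)/2})$ linear regressions suffice, and known enumeration results lower the exponent to $D=(d+1)(n-1)-1$. We first show that $\O(N^{d(n-1)})$ regressions and $\O(N^D)$ further operations suffice for every data set. Our main result removes $n$ and $d$ from the exponent of $N$ when the loss is quadratic and the data form a noisy trajectory of a stable, nondegenerate PWA system with $n$ modes. If the system is discontinuous across its switching boundaries, an algorithm that is exact on all inputs has expected running time $N(\log N)^{\O(1)}$. If some or all boundaries are continuous, an exact global minimizer is still obtained with probability $1-\varepsilon$ in time $N(\varepsilon^{-1}\log N)^{\O(1)}$. The latter bound follows from an isolation property: the noise separates the best classification from its competitors at all scales.
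\end{abstract}

\section{Introduction}

A piecewise affine (PWA) system switches between $n$ affine dynamics according to the region in which its regression vector lies. Identifying it requires choosing the regions and the submodels together, which is a nonconvex problem. Most methods therefore settle for a local solution or a relaxation \cite{Paoletti07}. Global minimizers nevertheless matter, because statistical guarantees are stated for them. For instance, the prediction bounds of \cite{Block23} assume an oracle that minimizes the error up to a given tolerance.

Exact methods are expensive. Mixed-integer programming \cite{Roll04} has a worst-case cost exponential in the number of data $N$. Lauer \cite{Lauer15} proved that the problem is NP-hard, and that for fixed $n$ and dimension $d$ it can be solved with $\O(N^{dn(n-1)/2})$ linear regressions when the points are in general position. A better bound is implicit in the literature on clustering and vector partitions \cite{Inaba94,Onn01}. Applied to the extended regression vectors, the method of Onn and Schulman \cite{Onn01} lists all linear classifications, of which there are $\O(N^D)$ with
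\[
 D=(d+1)(n-1)-1 .
\]
To our knowledge, one set of regressions per classification is the best general bound available. Regions with prescribed facet directions also lead to an exponent that grows with the number of modes \cite{Berger23}. Hardness results for $k$-means \cite{Bai26} and linear classification \cite{Munteanu26} suggest that such growth is unavoidable for worst-case data.

Almost linear algorithms exist for segmented regression over intervals or axis-parallel boxes \cite{Acharya16,Diakonikolas20}, but they guarantee a small estimation error rather than a minimizer. This leaves open whether exact minimization is expensive on the data for which it is intended, namely those produced by a PWA system.

\paragraph*{Contribution}
After stating the problem in Sect.~\ref{sec:problem}, we show in Sect.~\ref{sec:worst} that $\O(N^{d(n-1)})$ regressions and $\O(N^D)$ other operations suffice for arbitrary data. The main result is in Sect.~\ref{sec:linear}: on a noisy trajectory of a stable, nondegenerate PWA system, the exact least squares solution can be computed in almost linear time, for all fixed $n$ and $d$. The noise need not be small or Gaussian, the regressors may contain past outputs, and no initial estimate is required.

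Discontinuous systems are handled by branch-and-bound, a strategy applied to switching regression in \cite{Lauer18}. Continuous boundaries are harder. Moving one by $s$ changes the expected total error by only about $Ns^3$, so that below the scale $N^{-1/3}$ the minimizer is selected by the noise (see \cite{Hidalgo17} for threshold models). We treat this case with a multiscale version of the isolation lemma of \cite{Mulmuley87}. Its proof combines the injection argument of Ta-Shma \cite{TaShma15} with the noisy-maximum device of differential privacy \cite{Dwork14}. The algorithmic use of random gaps around an optimum appears in \cite{Beier06}, and a one-dimensional precedent for our search is the optimization of a Brownian motion with few evaluations \cite{Grill18}.

\paragraph*{Notations}
We write $|\cdot|$ for the maximum norm, $\dist$ for the associated distance, $\#$ for cardinality and $\xb=[\g x^T,1]^T$. For a function $\phi$ on $\R^d$, we set $\|\phi\|^2=\sum_{i=1}^N\phi(\g x_i)^2$. The integers $n\geq2$ and $d\geq1$ are fixed throughout.

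\section{Problem formulation}
\label{sec:problem}

A classifier $h$ is given by distinct vectors $\g h_1,\dots,\g h_n\in\R^{d+1}$ through $h(\g x)=\argmax_k\g h_k^T\xb$, with ties resolved by the smallest index. A model is a pair $\theta=(\g w,h)$ with $\g w=(\g w_1,\dots,\g w_n)$, and it predicts $f_\theta(\g x)=\g w_{h(\g x)}^T\xb$. Up to the factor $1/N$, the problem of \cite{Lauer15} is the following.

\begin{problem}[PWA regression]\label{pb}
Given $\{(\g x_i,y_i)\}_{i=1}^N\in(\R^d\times\R)^N$ and a loss $\ell\geq0$, find a model that minimizes
\[
 J(\theta)=\sum_{i=1}^N\ell\big(y_i-f_\theta(\g x_i)\big).
\]
\end{problem}

We count arithmetic operations, comparisons and memory accesses at unit cost. As in \cite{Lauer15}, a solver for a single mode is assumed. For the quadratic loss, $T(N)=\O(N)$.

\begin{assumption}\label{ass:T}
An optimal affine fit to at most $N$ points, and its error, can be computed in time $T(N)\geq N$.
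\end{assumption}

A classifier is \emph{strict} if no two of its scores are equal at a data point. Subtracting $k\gamma$ from the offset of $\g h_k$, for a small $\gamma>0$ computable in time $\O(N)$, makes a classifier strict. This changes neither the labels of the data nor any strict comparison at a data point. Hence strict minimizers exist, and renumbering their modes does not change $J$.

Finding a classifier with prescribed signs for some of the quantities $(\g h_j-\g h_k)^T\xb_i$ is a linear program in fixed dimension, since by homogeneity ``$>0$'' can be replaced by ``$\geq1$''. It is solved in time $\O(N)$ \cite{Megiddo84}.

For a pair of modes $e=(j,k)$, we define the normalized boundary and the \emph{jump} across it by
\[
 \g g_e(h)=\frac{\g h_j-\g h_k}{|\g h_j-\g h_k|},\qquad
 \alpha_e(\theta)=\dist\big(\g w_j-\g w_k,\ \R\,\g g_e(h)\big).
\]
When the boundary is a hyperplane, the jump is zero exactly when the two submodels agree on it.

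\section{Worst-case complexity}
\label{sec:worst}

Our first result requires no general position assumption.

\begin{theorem}\label{thm:worst}
Under Assumption~\ref{ass:T}, Problem~\ref{pb} can be solved in time $\O\big(T(N)N^{d(n-1)}+N^D\big)$.
\end{theorem}

For $n\geq3$, this improves on $T(N)N^D$ by a factor of order $\min\{T(N),N^{n-2}\}\geq N$. For three modes, it gives $T(N)\O(N^{2d})$ in place of the $T(N)\O(N^{3d})$ of \cite{Lauer15}. The enumeration is that of \cite{Onn01}; what we add is that the regressions can be shared between classifications.

\begin{proof}
An arrangement of $M$ hyperplanes in $\R^m$, $m\geq2$, can be built with all its incidences in time $\O(M^m)$ \cite{EOS86,ESS93}. For $m=1$, sorting suffices. If the hyperplanes pass through the origin of $\R^{m+1}$, each open cell meets one of the two sections where the first coordinate is $\pm1$, so it suffices to build these sections.

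Let $\mathcal S$ be the family of the sets $\{i:\g g^T\xb_i>0\}$, for the vectors $\g g$ orthogonal to no $\xb_i$. It has $\O(N^d)$ members and can be listed in time $\O(N^{d+1})$. For $n=2$, we test them all.

For $n\geq3$, we build two tables. The first gives, for each $(S_1,\dots,S_{n-1})\in\mathcal S^{n-1}$, the error of the best affine fit on $S_1\cap\dots\cap S_{n-1}$. It costs $\O(T(N)N^{d(n-1)})$. The second gives, for each $S\in\mathcal S$ and each $i$, the member of $\mathcal S$, if any, obtained by switching the membership of all points equal to $\g x_i$. With $\mathcal S$ stored in a trie, it costs $\O(N^{d+2})$, and $d+2\leq D$.

Now set $\g h_n=\g0$ and consider the hyperplanes $(\g h_j-\g h_k)^T\xb_i=0$ in the parameter space $\R^{D+1}$. The open cells contain all strict classifiers. In a cell, the sets $S_{jk}=\{i:(\g h_j-\g h_k)^T\xb_i>0\}$ are constant, and mode $j$ receives the points of $\bigcap_{k\neq j}S_{jk}$. The optimal error of the cell is thus a sum of $n$ entries of the first table.

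Two of the hyperplanes coincide only if they have the same pair of modes and the same regression vector. Crossing a facet therefore changes only one couple $S_{jk},S_{kj}$, and the second table gives the update in constant time. A traversal of the two sections finds the best cell in time $\O(N^D)$. One linear program and $n$ regressions then give the model.
\end{proof}

\section{Almost linear complexity in the number of data}
\label{sec:linear}

From now on, the loss is quadratic. The data are generated from fixed initial conditions by
\[
 y_i=f^\circ(\g x_i)+v_i,\qquad \g x_i=[y_{i-1},\dots,y_{i-n_y},\g u_i^T,\dots,\g u_{i-n_u}^T]^T\in\R^d,
\]
where $f^\circ=f_{\theta^\circ}$ and $\theta^\circ=(\g w^\circ,h^\circ)$ has $n$ modes. The choice $n_y=n_u=0$ gives static regression with independent regressors.

\begin{assumption}[Excitation and stability]\label{ass:data}
The sequences $(\g u_i)$ and $(v_i)$ are independent, each is i.i.d.\ and sub-Gaussian, and $\mathbb Ev_i=0$. Their densities are bounded, and bounded away from zero on compact sets. There are $C>0$ and $\lambda\in(0,1)$ such that $|y_i|\leq C\big(1+\sum_{l=1}^i\lambda^{i-l}(|\g u_l|+|v_l|)\big)$ for all $i$.
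\end{assumption}

The last condition holds, for instance, if in each mode the absolute values of the coefficients of the past outputs sum to less than one. Let $P_j=\{\g x:(\g h_j^\circ-\g h_k^\circ)^T\xb\geq0\text{ for all }k\}$ be the closed region of mode $j$.

\begin{assumption}[Nondegenerate modes]\label{ass:modes}
The vectors $\g w_j^\circ$ are distinct and each $P_j$ has a nonempty interior. Two regions are either disjoint or \emph{adjacent}, meaning that their intersection has dimension $d-1$.
\end{assumption}

The condition on intersections holds for generic $h^\circ$ and for parallel boundaries. Let $E$ be the set of adjacent pairs $(j,k)$, $j<k$, and let $\g g_e^\circ=\g g_e(h^\circ)$. The last assumption says that no boundary is a delayed copy of another one.

\begin{assumption}\label{ass:delay}
For $e,e'\in E$ and $1\leq l\leq n_y$, the equations $\g g_e^{\circ T}\xb_i=0$ and $\g g_{e'}^{\circ T}\xb_{i+l}=0$ define different hyperplanes in the input and output variables.
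\end{assumption}

This is automatic if $n_y=0$, if the boundaries are parallel (in particular if $n=2$), or if each of them involves $y_{i-1}$ or $\g u_i$.

\begin{theorem}\label{thm:main}
There are a constant $\kappa=\kappa(n,d)$ and two deterministic algorithms, which do not depend on the system, such that the following holds under Assumptions~\ref{ass:data}--\ref{ass:modes} for all sufficiently large $N$.
\begin{itemize}
\item[(a)] The first algorithm solves Problem~\ref{pb} on every data set within the bound of Theorem~\ref{thm:worst}. If $\alpha_e(\theta^\circ)>0$ for all $e\in E$, its expected running time on the trajectory is at most $N(\log N)^\kappa$.
\item[(b)] Given $\varepsilon\in[1/N,1/2]$, the second algorithm runs in time at most $N(\varepsilon^{-1}\log N)^\kappa$. Under Assumption~\ref{ass:delay}, and whatever the jumps, it returns an exact solution to Problem~\ref{pb} with probability at least $1-\varepsilon$.
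\end{itemize}
\end{theorem}

Sections~\ref{sec:regular}--\ref{sec:local} contain the estimates common to both parts. Part (a) is proved in Sect.~\ref{sec:bb} and part (b) in Sect.~\ref{sec:isolation}--\ref{sec:search}.

Below, $c$ and $C$ are positive constants that may depend on the system, and $L$ is a power of $\log N$ whose exponent depends only on $n$ and $d$. They may change from line to line. Neither they nor the threshold on $N$ depend on $\varepsilon$.

\subsection{Regularity of the trajectory}
\label{sec:regular}

The \emph{window} $\g z_i$ is the vector formed by $y_{i-n_y},\dots,y_{i+n_y}$ and $\g u_{i-n_u},\dots,\g u_{i+n_y}$. It determines all the data pairs that involve $y_i$, namely $(\g x_{i+l},y_{i+l})$ for $0\leq l\leq n_y$. Let $p=\max(n_y,n_u)+n_y+1$ and $I_0=\{mp-n_y:1\leq m\leq N/p\}$. The windows indexed by $I_0$ lie in disjoint consecutive time blocks of length $p$.

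We fix the following closed cubes, independently of $N$.
\begin{itemize}
\item For each mode $j$, a cube $B_j$ in the interior of $P_j$.
\item For each $e=(j,k)\in E$, a cube $W_e$ in the space of windows. Its projection $B_e$ on the coordinates of $\g x_i$ is centered on $P_j\cap P_k$ and meets no other region. The cubes $B_e$ are disjoint.
\item A cube $W$ that contains all the $W_e$ and whose projection $B$ contains all the $B_j$.
\end{itemize}
Under Assumption~\ref{ass:delay}, we also require that, for $\g z_i\in W_e$, each of $\g x_{i+1},\dots,\g x_{i+n_y}$ stays in the interior of a single region. Small cubes with generic centers have these properties, since the excluded centers form a set of lower dimension in $\{\g z_i:\g x_i\in P_j\cap P_k\}$. We write $W'_e$ and $B'_e$ for the concentric cubes of half the size, and set
\[
 I_e=\{i\in I_0:\g z_i\in W_e\},\qquad I'_e=\{i\in I_0:\g z_i\in W'_e\}.
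\]

\begin{proposition}\label{prop:regular}
With probability at least $1-N^{-D-2}$, the data are \emph{regular} in the following sense.
\begin{itemize}
\item[(R1)] $|\g x_i|\leq\log N$ and $|v_i|\leq\log N$ for all $i\leq N$.
\item[(R2)] $\#\{i:|\g g^T\xb_i|\leq t\}\leq L(Nt+1)$ whenever $|\g g|=1$ and $t\geq0$.
\item[(R3)] Every convex subset of $W$ of volume $V\geq(\log N)^2/N$ contains at least $cNV$ of the windows $\g z_i$, $i\in I_0$.
\item[(R4)] $|\sum_iv_i\phi(\g x_i)|\leq L\|\phi\|$ for every function $\phi$ that is affine on each relatively open face of an arrangement of at most $2n^2$ hyperplanes.
\end{itemize}
\end{proposition}

\begin{proof}
Each estimate below fails with probability at most $N^{-D-3}$ for suitable constants. Sub-Gaussian tails and stability give (R1), as well as $\sum_{i\leq N}(|\g u_i|+|y_i|)\leq CN$.

For adapted events $A_m$ with conditional probabilities $p_m$, the processes $\exp\sum(\I{A_m}-2p_m)$ and $\exp\sum(p_m/2-\I{A_m})$ are supermartingales. Hence
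\begin{equation}\label{eq:chernoff}
 \tfrac12\sum p_m-C\log N\leq\sum\I{A_m}\leq2\sum p_m+C\log N
\end{equation}
holds simultaneously for polynomially many such sequences.

\emph{(R2).} In the order $\g u_1,y_1,\g u_2,y_2,\dots$, each variable has a bounded density given the previous ones. Thus, for $i>p$, the vector $\g x_i$ has a bounded density given the past up to time $i-p$. The set $\{|\g x|\leq\log N,\ |\g g^T\xb|\leq t\}$ has volume at most $Lt$. Indeed, either one of the first $d$ entries of $\g g$ has magnitude at least $1/(2d\log N)$, or the set is empty for $t<1/2$. Apply \eqref{eq:chernoff} to each residue class modulo $p$, each $\g g$ in an $N^{-2}$-net and each dyadic $t\in[1/N,1]$. By (R1), this covers all $\g g$ and $t$.

\emph{(R3).} At least half of the time blocks follow a block whose inputs and outputs are bounded by a constant. For such a block, the conditional density of the window is bounded below on $W$. We apply \eqref{eq:chernoff} to all simplices in $W$ with vertices on the grid of mesh $N^{-2}$. It remains to note that a convex set of volume $V\geq1/N$ contains such a simplex of volume $cV$. To obtain it, take any inscribed simplex of volume $cV$, whose inradius is at least $cV$, shrink it by half about its incenter, and round its vertices.

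\emph{(R4).} There are boundedly many faces, so it suffices to treat $\phi(\g x)=\I{\g x\in S}\,\g a^T\xb$ for a face $S$ and $|\g a|=1$. If $S$ has lower dimension or $\|\phi\|\leq1/N$, then $S$ contains at most $L$ data points by (R2). In this case, (R1) and the Cauchy--Schwarz inequality give the result.

Otherwise, write $S=\{\g x:\g g_l^T\xb>0\text{ for all }l\}$ with $|\g g_l|=1$. Replace $\g g_l$ and $\g a$ by points $\g g'_l$ and $\g a'$ of an $N^{-2}$-net. Let $S'=\{\g x:\g g_l'^T\xb>1/N\text{ for all }l\}$ and $\phi'(\g x)=\I{\g x\in S'}\,\g a'^T\xb$. The data points of $S'$ lie in $S$, and at most $L$ data points lie in $S\setminus S'$. Hence $\|\phi'\|\leq2\|\phi\|$, and replacing $\phi$ by $\phi'$ changes the sum by at most $L\|\phi\|$. Since $v_i$ is centered, sub-Gaussian and independent of $\g x_1,\dots,\g x_i,v_1,\dots,v_{i-1}$, the exponential supermartingale gives
\[
 \beta\sum_iv_i\phi'(\g x_i)\leq C\beta^2\|\phi'\|^2+C\log N
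\]
for all the polynomially many $\phi'$ and all $\beta=\pm2^m$ with $N^{-2}\leq|\beta|\leq N^2$. Choose $|\beta|$ within a factor two of $1/\|\phi\|$.
\end{proof}

\subsection{Models with a small error}
\label{sec:local}

In this subsection, the data are regular. We will use two facts about a convex body $S\subset B$ and an affine function $\g a^T\xb$ whose maximal absolute value on $S$ is $A$.
\begin{itemize}
\item[(F1)] If $S$ has volume $V$, then $A\geq cV|\g a|$, because $S$ contains a ball of radius $cV$.
\item[(F2)] The function has a constant sign and absolute value at least $A/2$ on the image of $S$ under the homothety of ratio $1/4$ centered at a maximizer.
\end{itemize}
Together with (R3), they give
\begin{equation}\label{eq:gram}
 \sum_{i:\,\g x_i\in B_j}(\g a^T\xb_i)^2\geq cN|\g a|^2\qquad\text{for all }\g a\text{ and }j.
\end{equation}

\begin{definition}[Local models]
Let $r=(\log N)^{-2}$. A classifier is \emph{local} if $|\g g_e(h)-\g g_e^\circ|\leq r$ for all $e\in E$. A model is local if in addition $|\g w-\g w^\circ|\leq r$. For two models, we set
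\[
 \Delta_e(\theta,\theta')=|\g g_e(h)-\g g_e(h')|,\qquad\Delta(\theta,\theta')=\max_{e\in E}\Delta_e(\theta,\theta').
\]
\end{definition}

The region $P_k$ is defined by its facets, hence by the comparisons of $k$ with the adjacent modes. By Hoffman's bound \cite{Hoffman52}, the distance to a fixed nonempty polyhedron is at most a constant times the largest violation of its inequalities. Thus, for a local $h$ and $|\g x|\leq\log N$,
\begin{equation}\label{eq:near}
 \g g_{(k,l)}(h)^T\xb\geq-\frac1{\log N}\ \text{ for all $l$ adjacent to $k$}\quad\Longrightarrow\quad\dist(\g x,P_k)\leq\frac C{\log N}.
\end{equation}
This applies in particular to $k=h(\g x)$. Disjoint polyhedra are at positive distance, so two different labels given to a data point by local classifiers are adjacent. Also, on a fixed compact set, local classifiers only use the modes whose regions meet that set.

The next lemma shows that moving a boundary changes the labels of many points at which the two submodels differ appreciably. Let $s_0=(\log N)^3/N$.

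\begin{lemma}\label{lem:wedge}
Let $e=(j,k)\in E$.
\begin{itemize}
\item[(i)] Let $|\g g|=|\g g'|=1$, $|\g g-\g g_e^\circ|\leq r$ and $0<s\leq\min(|\g g-\g g'|,|\g g+\g g'|)$. For every $\g a$, there is a convex subset of $B'_e$ of volume at least $cs$ on which $(\g g^T\xb)(\g g'^T\xb)<0$, $|\g g^T\xb|\leq s$ and $|\g a^T\xb|\geq c\,(\dist(\g a,\R\g g)+s|\g a|)$.
\item[(ii)] If $\theta,\theta'$ are local and $s_0\leq s\leq\Delta_e(\theta,\theta')$, then at least $cNs$ indices $i\in I'_e$ satisfy
\[
 \{h(\g x_i),h'(\g x_i)\}=\{j,k\},\quad|\g g_e(h)^T\xb_i|\leq s,\quad|(\g w_j-\g w_k)^T\xb_i|\geq c\,(\alpha_e(\theta)+s).
\]
\end{itemize}
\end{lemma}

\begin{proof}
The hyperplane $H=\{\g g^T\xb=0\}$ contains a $(d-1)$-dimensional ball of radius $c$ whose $c$-neighborhood lies in $B'_e$. On any such ball, the maximum of $|\g b^T\xb|$ is at least $c\dist(\g b,\R\g g)$. To see this, subtract from $\g b$ the multiple of $\g g$ that makes the function constant along the normal to $H$, and apply (F1) to a cylinder over the ball.

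If $|\g g'-\beta\g g|=\gamma$, then $|\beta|$ is within $\gamma$ of $1$, so $\g g'$ is within $2\gamma$ of $\g g$ or $-\g g$. Hence $\dist(\g g',\R\g g)\geq s/2$. By (F2), $H$ contains a smaller ball $Z$, still of constant radius, on which $\g g'^T\xb$ has a constant sign and absolute value at least $cs$.

Erect on $Z$ a cylinder of height $c's$, on the side where $\g g^T\xb$ has the opposite sign. For small $c'$, its interior lies in $B'_e$ and satisfies the first two inequalities. The maximum of $|\g a^T\xb|$ on the cylinder is at least $c\dist(\g a,\R\g g)$ because of its base, and at least $cs|\g a|$ by (F1). Now (F2) gives (i).

For (ii), take $\g a=\g w_j-\g w_k$, which has $|\g a|\geq c$, and apply (R3) to the preimage in $W'_e$ of the set given by (i). Local classifiers only use the labels $j$ and $k$ on $B_e$, so opposite signs give different labels.
\end{proof}

\begin{lemma}\label{lem:local}
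Suppose that a model $\theta$ and a set of indices $U$ satisfy
\[
 \#U+\sum_{i\notin U}\big(f_\theta(\g x_i)-f^\circ(\g x_i)\big)^2\leq N(\log N)^{-15}.
\]
Then $\theta$ is local after a renumbering of its modes.
\end{lemma}

\begin{proof}
Let $V_{jk}$ be the volume of the convex set $\{\g x\in B\cap P_j:h(\g x)=k\}$, and suppose that $V_{jk}\geq(\log N)^{-3}$. By (F1), (F2) and (R3), at least $cNV_{jk}$ indices outside $U$ satisfy $|f_\theta(\g x_i)-f^\circ(\g x_i)|\geq cV_{jk}|\g w_k-\g w_j^\circ|$. Therefore $|\g w_k-\g w_j^\circ|\leq C(\log N)^{-3}\leq r$.

For each $j$, some $k$ has $V_{jk}\geq c$. Since the $\g w_j^\circ$ are distinct, this defines a permutation, which we make the identity. Then $|\g w-\g w^\circ|\leq r$ and $V_{jk}<(\log N)^{-3}$ for $j\neq k$. Consequently, $\g g_e^{\circ T}\xb$ and $\g g_e(h)^T\xb$ have opposite signs on a part of $B_e$ of volume at most $C(\log N)^{-3}$. By Lemma~\ref{lem:wedge}(i), $\g g_e(h)$ is within $C(\log N)^{-3}$ of $\g g_e^\circ$ or $-\g g_e^\circ$. The second case would give opposite signs on most of $B_e$.
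\end{proof}

Let $\hat\theta=(\hat{\g w},\hat h)$ be a strict global minimizer and let $G(\theta)=J(\theta)-J(\hat\theta)$.

\begin{lemma}\label{lem:error}
Every model satisfies
\begin{align}
 \|f_\theta-f^\circ\|^2&\leq2G(\theta)+L,\label{eq:basic}\\
 G(\theta)&\leq\|f_\theta-f_{\hat\theta}\|^2+L\|f_\theta-f_{\hat\theta}\|.\label{eq:upper}
\end{align}
Any two models with local classifiers satisfy
\begin{equation}\label{eq:param}
 N|\g w-\g w'|^2\leq L\big(\Delta(\theta,\theta')+G(\theta)+G(\theta')+1/N\big).
\end{equation}
\end{lemma}

\begin{proof}
By (R4), $G(\theta)\geq J(\theta)-J(\theta^\circ)\geq\|f_\theta-f^\circ\|^2-L\|f_\theta-f^\circ\|$, which gives \eqref{eq:basic}. Writing each residual as $v_i+f^\circ(\g x_i)-f_\theta(\g x_i)$, we deduce for every $\phi$ as in (R4) that
\begin{equation}\label{eq:resid}
 \Big|\sum_i\big(y_i-f_\theta(\g x_i)\big)\phi(\g x_i)\Big|\leq L\sqrt{1+G(\theta)}\,\|\phi\|.
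\end{equation}
Expanding $J(\theta)$ around $f_{\hat\theta}$ and applying \eqref{eq:resid} to $\hat\theta$ gives \eqref{eq:upper}.

For \eqref{eq:param}, let $\tilde{\g w}$ be the least squares parameters for $h$. By orthogonality and \eqref{eq:gram}, $cN|\g w-\tilde{\g w}|^2\leq J(\g w,h)-J(\tilde{\g w},h)\leq G(\theta)$. We may thus assume that both $\g w$ and $\g w'$ are least squares parameters. Let $M$ and $M'$ be the index sets of mode $j$ in the two models, and let $\g a=\g w_j-\g w'_j$. Subtracting the normal equations yields
\[
 \sum_{i\in M\cap M'}(\g a^T\xb_i)^2=\sum_{i\in M\setminus M'}\big(y_i-f_\theta(\g x_i)\big)\g a^T\xb_i-\sum_{i\in M'\setminus M}\big(y_i-f_{\theta'}(\g x_i)\big)\g a^T\xb_i .
\]
Let $m\leq N$ be the number of points with different labels. By \eqref{eq:gram} and \eqref{eq:resid},
\[
 N|\g a|^2\leq L\,\frac mN\,\big(1+G(\theta)+G(\theta')\big).
\]
Each of these $m$ points has $|\g g_e(h)^T\xb_i|\leq L\Delta(\theta,\theta')$ for some $e\in E$. Thus $m\leq L(N\Delta(\theta,\theta')+1)$ by (R2), and \eqref{eq:param} follows.
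\end{proof}

By \eqref{eq:basic} and Lemma~\ref{lem:local}, we can and do number the modes of $\hat\theta$ so that it is local.

\subsection{Global optimization of discontinuous models}
\label{sec:bb}

Let $\rho=\max_i\|\xb_i\|_1$. The \emph{pattern} $\pi(\g g,t)$ prescribes the sign of $\g g^T\xb_i$ at each point with $|\g g^T\xb_i|>\rho t$, and leaves the other points \emph{free}. Any $\g g'$ with $|\g g'-\g g|\leq t$ has the prescribed signs, and satisfies $|\g g'^T\xb_i|\leq2\rho t$ at the free points.

The sphere $\{|\g g|=1\}$ consists of $2(d+1)$ cubes of dimension $d$ and radius $1$. A \emph{box} is one of these cubes or one of their dyadic subcubes, and its center and radius define a pattern. A \emph{node} assigns a box to each pair $e=(j,k)$, $j<k$. It contains the classifiers for which every $\g g_e(h)$ lies in its box. Finding such a classifier is a linear program of constant size, because the cone over a box is polyhedral and the norm is linear on it.

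At a data point, a mode is \emph{undefeated} if it loses none of the comparisons prescribed by the patterns of the node. The point is \emph{settled} if exactly one mode is undefeated, in which case all classifiers in the node give it that label. A pair is \emph{open} if both its modes are undefeated at some data point.

\begin{algorithm}[ht]
\caption{Branch-and-bound\label{alg:bb}}
\begin{algorithmic}
\STATE Set $t\leftarrow1$ and take all nodes whose boxes have radius $1$.
\LOOP
\STATE Discard the empty nodes and choose a classifier in each of the others.
\STATE For each node, compute the least squares error of this classifier on the settled points (lower bound) and on all points (upper bound).
\STATE Discard the nodes whose lower bound exceeds the smallest upper bound.
\STATE If $t\leq1/N$, leave the loop.
\STATE Replace each node by all those obtained by choosing, for each open pair, a subbox of half the radius. Set $t\leftarrow t/2$.
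\ENDLOOP
\STATE For each remaining node, list the linear classifications of its unsettled points. Complete each with the settled labels and test it by linear programming.
\RETURN the best least squares model among the feasible classifications.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:bb}
Algorithm~\ref{alg:bb} solves Problem~\ref{pb} on every data set. If the data are regular and $\alpha_e(\theta^\circ)>0$ for all $e\in E$, it runs in time $LN$.
\end{proposition}

\begin{proof}
A node containing $\hat h$ has a lower bound of at most $J(\hat\theta)$ and is never discarded. The classification of $\hat h$ is therefore tested at the end, which proves exactness.

Passing to a subbox preserves all prescribed signs. Thus a pair that is open at level $t$ was open at all previous levels, and its box has radius $t$. Every unsettled point is free for an open pair. By (R2), the set $U$ of unsettled points of any nonempty node therefore has $\#U\leq LNt$. In particular, a node containing $\hat h$ has an upper bound of at most $J(\hat\theta)+LNt\leq\sum_iv_i^2+LNt$.

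Consider a node that survives level $t$. Let $\theta$ be the model that gives its lower bound, and let $\phi$ equal $f_\theta-f^\circ$ on the settled points and zero elsewhere. This function is of the type covered by (R4), so
\[
 \|\phi\|^2-L\|\phi\|\leq\sum_{i\in U}v_i^2+LNt,\qquad\text{and hence}\qquad\#U+\|\phi\|^2\leq LNt.
\]
Let $t_0$ be a sufficiently small negative power of $\log N$ and suppose that $t\leq t_0$. By Lemma~\ref{lem:local}, $\theta$ is local after renumbering. Undefeated modes satisfy the premise of \eqref{eq:near}, because $2\rho t\leq1/\log N$. All open pairs are therefore adjacent.

Let $e\in E$ and $s=\Delta_e(\theta^\circ,\theta)$. If $s\geq s_0$, then Lemma~\ref{lem:wedge}(ii), $\alpha_e(\theta^\circ)>0$ and $|\g w-\g w^\circ|\leq r$ give $cNs$ points with $|f_\theta(\g x_i)-f^\circ(\g x_i)|\geq c$. Each of them lies in $U$ or contributes to $\|\phi\|^2$, so $s\leq Lt$. This also holds if $s<s_0$.

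Thus every box that is split at a level $t\leq t_0$ lies within $Lt$ of one of the vectors $\pm\g g_e^\circ$. There are at most $L$ such boxes per level, and at most $L$ boxes of radius greater than $t_0$. Hence at most $L$ nodes are processed, each in time $\O(N)$. At the last level $\#U\leq L$, so the enumeration of Sect.~\ref{sec:worst} leaves at most $L$ classifications to test.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Alternate the steps of Algorithm~\ref{alg:bb} with those of the algorithm of Theorem~\ref{thm:worst}, and stop when either terminates. The time is at most $LN$ on regular data. Otherwise it is $\O(N^{D+1})$, and this case has probability at most $N^{-D-2}$.
\end{proof}

\subsection{Isolation of the global minimizer}
\label{sec:isolation}

We now allow zero jumps and impose Assumption~\ref{ass:delay}. Moving boundary $e$ by $s$ changes about $Ns$ fitted values, each by about $\alpha_e+s$. The resulting fluctuation of the error has the natural size
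\[
 \Phi_e(\theta,s)=(\alpha_e(\theta)+s)\sqrt{Ns}.
\]
The next result shows that, starting from the global minimizer, every such move increases the error by nearly this amount, even if all other parameters are optimized again.

\begin{proposition}\label{prop:growth}
There is a power $L_0$ of $\log N$, with exponent depending only on $n$ and $d$, such that the following holds for $\varepsilon\in[1/N,1/2]$ and $K_0=L_0/\varepsilon^2$. With probability at least $1-\varepsilon$, the data are regular and, for every local model $\theta'$ and every $e\in E$ with $\Delta_e(\hat\theta,\theta')\geq K_0/N$,
\[
 G(\theta')\geq\frac\varepsilon L\,(\Phi+\Phi^2),\qquad\text{where }\Phi=\Phi_e\big(\hat\theta,\Delta_e(\hat\theta,\theta')\big).
\]
\end{proposition}

The proof moves the outputs slightly in favor of the best model. The lemma below shows that the gaps created in this way were already likely to be present. It tolerates a small loss, which is needed because outputs reappear as regressors and also affect the submodels.

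\begin{lemma}[Isolation]\label{lem:isolation}
Let $\Theta$ be a finite set, $\g\xi$ a standard Gaussian vector, and $J_{\g\xi}(\theta)$, $\theta\in\Theta$, measurable functions of $\g\xi$. Let $\tau>0$, $\delta\in(0,1/4]$ and $\Lambda=\log(\#\Theta/\delta)$. Fix vectors $\g\mu_\theta$ with $\|\g\mu_\theta\|_2\leq\delta/\sqrt{2\Lambda}$, numbers $R(\theta,\theta')\geq0$ with $R(\theta,\theta)=0$, and a measurable set $\mathcal E$. Suppose that
\begin{equation}\label{eq:hyp}
 J_{\g\xi+\g\mu_\theta}(\theta')-J_{\g\xi+\g\mu_\theta}(\theta)\geq\min\{J_{\g\xi}(\theta')-J_{\g\xi}(\theta),\ \tau\Lambda\}-\delta\tau+R(\theta,\theta')
\end{equation}
for all $\theta'$, whenever $\g\xi\in\mathcal E$ and $J_{\g\xi}(\theta)\leq\min_\Theta J_{\g\xi}+\tau\Lambda$. Then, with probability at least $\mathbb P(\mathcal E)-5\delta$, some $\theta\in\Theta$ satisfies
\begin{equation}\label{eq:isolated}
 J_{\g\xi}(\theta')-J_{\g\xi}(\theta)\geq R(\theta,\theta')-\tau(\Lambda+1)\qquad\text{for all }\theta'\in\Theta.
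\end{equation}
\end{lemma}

\begin{proof}
Introduce independent exponential variables $\zeta_\theta$ of mean one. Let $A_\theta$ be the set of the $(\g\xi,\g\zeta)$ such that $\g\xi\in\mathcal E$, $\g\xi^T\g\mu_\theta\leq\delta$, all entries of $\g\zeta$ are less than $\Lambda$, and $\theta$ is the unique minimizer of $\theta'\mapsto J_{\g\xi}(\theta')-\tau\zeta_{\theta'}$. The minimizer is almost surely unique, so two union bounds give $\sum_\theta\mathbb P(A_\theta)\geq\mathbb P(\mathcal E)-2\delta$.

Let $A'_\theta$ be the translate of $A_\theta$ obtained by adding $\g\mu_\theta$ to $\g\xi$ and $\delta$ to $\zeta_\theta$. On $A_\theta$, this translation multiplies the density by $\exp(-\g\xi^T\g\mu_\theta-\|\g\mu_\theta\|_2^2/2-\delta)\geq e^{-3\delta}$.

On $A_\theta$, inequality \eqref{eq:hyp} applies. For $\theta'\neq\theta$, its right-hand side exceeds $\tau(\zeta_{\theta'}-\zeta_\theta-\delta)+R(\theta,\theta')$. Hence \eqref{eq:isolated} holds on $A'_\theta$, and $\theta$ is still the unique minimizer there. The sets $A'_\theta$ are thus disjoint, and their union has probability at least $e^{-3\delta}(\mathbb P(\mathcal E)-2\delta)\geq\mathbb P(\mathcal E)-5\delta$.
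\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:growth}]
Let $\delta=\varepsilon(\log N)^{-2}$. Fix $e\in E$ and a power of two $s$ with $K_0/(6N)\leq s\leq1$. Until Step~5, we only use $s\geq s_0$.

\emph{Step 1: conditioning.}
Let $I=\bigcup_{e'\in E}I_{e'}$. Condition on the inputs, the sets $I_{e'}$ and the outputs $y_i$, $i\notin I$. The joint density of the outputs is the product of the noise densities evaluated at $y_l-f^\circ(\g x_l)$. The factors involving a given $y_i$, $i\in I$, depend only on $\g z_i$, and these windows are disjoint. Hence the $y_i$, $i\in I$, are conditionally independent. Each has a density between $c$ and $C$ on the corresponding side of its cube $W_{e'}$.

By the quantile transform, $y_i=\Psi_i(\xi_i)$ with $\g\xi$ standard Gaussian and $\Psi_i$ increasing. The increments of $\Psi_i$ are within constant factors of those of the normal distribution function. If $i\in I'_{e'}$, then $y_i$ is in the middle half of its interval and $|\xi_i|\leq C$. Thus adding $\mu\in[-1,1]$ to $\xi_i$ moves $y_i$ in the direction of $\mu$ by at most $C|\mu|$, and by at least $c|\mu|$ if $i\in I'_{e'}$.

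\emph{Step 2: a finite family of models.}
The only regressors that depend on $\g\xi$ are $\g x_{i+1},\dots,\g x_{i+n_y}$ for $i\in I$. By the choice of the cubes $W_{e'}$, each has the same label for all $\g\xi$ and all local classifiers. The labeling produced by a local classifier therefore does not depend on $\g\xi$.

Group the local classifiers by their labeling and by the cell of a grid of mesh $1/N$ containing $(\g g_{e'}(h))_{e'\in E}$, and keep one from each group. Let $\Theta$ combine these classifiers with the points of $\g w^\circ+N^{-3}\Z^{n(d+1)}$ within $r$ of $\g w^\circ$. There are $\O(N^D)$ labelings, so $\Lambda\leq C\log N$.

Let $\mathcal E$ be the set of the $\g\xi$ for which the data are regular. We may assume that it is nonempty. On $\mathcal E$, every local model has a \emph{representative} in $\Theta$ whose parameters $\g w$, boundaries $\g g_{e'}$ and error $J$ are all within $1/N$ of its own.

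\emph{Step 3: the shifts.}
Let $\eta=\delta/L_1$, where $L_1$ is a power of $\log N$ chosen below. For $\theta\in\Theta$ and $i\in I_{e'}$, let $j=h(\g x_i)$ and let $k$ be the other mode of $e'$. We give $\mu_{\theta,i}$ the sign of $(\g w_j-\g w_k)^T\xb_i$ (either sign if this is zero) and the magnitude
\[
 |\mu_{\theta,i}|=\eta\left(\frac1{1+N|\g g_{e'}(h)^T\xb_i|}+\frac{\I{e'=e}\ \I{|\g g_e(h)^T\xb_i|\leq s}}{\sqrt{Ns}}\right).
\]
The second term creates the required gap. The first will pay for the effect of the shift through the submodels. These vectors do not depend on $\g\xi$. Summing (R2) over dyadic scales gives
\begin{equation}\label{eq:norms}
 \|\g\mu_\theta\|_2\leq L\eta,\qquad\|\g\mu_\theta\|_1\leq L\eta\sqrt{Ns}.
\end{equation}

\emph{Step 4: verification of \eqref{eq:hyp} with $\tau=s$.}
Let $\g\xi\in\mathcal E$ and $J(\theta)\leq\min_\Theta J+s\Lambda$, so that $G(\theta)\leq s\Lambda+1/N\leq Ls$. Let $\theta'\in\Theta$, and write $X=J(\theta')-J(\theta)$, $X_+=\max(X,0)$ and $\Delta=\Delta(\theta,\theta')$.

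For $i\in I$, the derivative of $J(\theta)$ with respect to $y_i$ is $2(y_i-f_\theta(\g x_i))$ plus the contribution of the next $n_y$ data pairs. That contribution is a polynomial in the bounded variables $\g w$ and $\g z_i$, and it does not depend on $h$. Hence, throughout the range of $y_i$,
\[
 \left|\frac{\partial X}{\partial y_i}-2(\g w_{h(\g x_i)}-\g w_{h'(\g x_i)})^T\xb_i\right|\leq C|\g w-\g w'|.
\]
If $y_i^+$ and $X^+$ denote the values after the shift by $\g\mu_\theta$, we obtain
\[
 X^+\geq X+\Gamma-C\|\g\mu_\theta\|_1|\g w-\g w'|,\qquad\Gamma=2\sum_{i\in I}(y_i^+-y_i)(\g w_{h(\g x_i)}-\g w_{h'(\g x_i)})^T\xb_i .
\]

Every term of $\Gamma$ is nonnegative. If $\Delta\geq s$, apply Lemma~\ref{lem:wedge}(ii) at scale $\Delta$ to a pair that attains $\Delta$. It gives $cN\Delta$ terms, each at least $c\eta\Delta/(1+N\Delta)$. Thus $\Gamma\geq c\eta(\Delta-s)$ in all cases. If $\Delta_e(\theta,\theta')\geq s$, the same lemma at scale $s$ gives $\Gamma\geq c\eta\Phi_e(\theta,s)$. For a small constant $c_1$, we therefore have $\Gamma\geq2R(\theta,\theta')-\eta s$, with
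\[
 R(\theta,\theta')=c_1\eta\left(\Delta(\theta,\theta')+\I{\Delta_e(\theta,\theta')\geq s}\,\Phi_e(\theta,s)\right).
\]

For the loss, we use \eqref{eq:param}, \eqref{eq:norms}, the identity $G(\theta')=G(\theta)+X$ and the arithmetic-geometric mean inequality:
\[
 C\|\g\mu_\theta\|_1|\g w-\g w'|\leq L\eta\sqrt{s(\Delta+s+X_+)}\leq c_1\eta\Delta+L\eta(s+X_+).
\]
Hence $X^+\geq X-L\eta X_++R(\theta,\theta')-L\eta s$. When $L\eta\leq1$, the map $X\mapsto X-L\eta X_+$ is nondecreasing, and so
\[
 X^+\geq\min(X,s\Lambda)+R(\theta,\theta')-L\eta s(\Lambda+1).
\]
For $L_1$ large enough, this is \eqref{eq:hyp}, and \eqref{eq:norms} gives the required bound on $\|\g\mu_\theta\|_2$.

We apply Lemma~\ref{lem:isolation} and remove the conditioning. With probability at least $1-5\delta-2N^{-D-2}$, the data are regular and some $\theta$ satisfies \eqref{eq:isolated}. There are $\O(\log N)$ choices of $(e,s)$, so this holds for all of them with probability at least $1-\varepsilon$.

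\emph{Step 5: transfer to the global minimizer.}
Let $\theta'$ and $e$ be as in the statement. Choose $s$ with $3s\leq\Delta_e(\hat\theta,\theta')\leq6s$, and let $\theta$ satisfy \eqref{eq:isolated} for $(e,s)$. By the choice of $L_0$, we can make $\eta\sqrt{Ns}$ exceed any given power of $\log N$. In particular,
\begin{equation}\label{eq:large}
 c_1\eta\,\Phi_e(\theta,s)\geq c_1\eta s\sqrt{Ns}\geq2s(\Lambda+2).
\end{equation}
Applying \eqref{eq:isolated} to the representative $\tilde\theta$ of $\hat\theta$ gives $G(\theta)+R(\theta,\tilde\theta)\leq s(\Lambda+2)$. Hence $\Delta(\theta,\tilde\theta)\leq Ls/\eta$ and, by \eqref{eq:large}, $\Delta_e(\theta,\tilde\theta)<s$. Then \eqref{eq:param} gives $|\g w-\hat{\g w}|^2\leq Ls/(\eta N)\leq s^2$. The jump is a Lipschitz function of $(\g w,\g g_e)$ on local models, so $\alpha_e(\hat\theta)\leq\alpha_e(\theta)+Cs$ and $\Phi\leq C\Phi_e(\theta,s)$.

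The representative of $\theta'$ is at $\Delta_e$-distance at least $2s-2/N\geq s$ from $\theta$. By \eqref{eq:isolated} and \eqref{eq:large},
\[
 G(\theta')\geq c_1\eta\,\Phi_e(\theta,s)-s(\Lambda+2)\geq c\eta\Phi\geq\varepsilon\Phi/L.
\]

It remains to obtain the quadratic term. Lemma~\ref{lem:wedge}(ii) gives $c\Phi^2\leq\|f_{(\hat{\g w},h')}-f_{\hat\theta}\|^2$. By the triangle inequality through $f_{\theta'}$ and $f^\circ$, with \eqref{eq:param} and \eqref{eq:basic}, the right-hand side is at most $L(1+G(\theta'))$. If $G(\theta')\geq1$, this gives $\Phi^2\leq LG(\theta')$. Otherwise $\Phi\leq L$, and the linear bound suffices.
\end{proof}

\subsection{Extension to continuous boundaries}
\label{sec:search}

Proposition~\ref{prop:growth} says that a model with a small error has its boundaries close to the optimal ones. A search on small grids around these boundaries, at all scales, will then halve its excess error.

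Let $K=\lceil L_2/\varepsilon^2\rceil$, where $L_2\geq L_0$ is a sufficiently large power of $\log N$. For a classifier $h$ and a pair $e$, let $\mathcal P_e(h)$ be the list of the patterns
\[
 \pi\big(\g g_e(h)+t\g m,\ t\big),\qquad\g m\in\Z^{d+1},\quad|\g m|\leq K,\quad t\in\{1/N,2/N,4/N,\dots\},\quad t\leq4 .
\]
Whenever one of them has at most $K$ free points, we also include its completions by all binary linear classifications of those points. The list has $\O(K^{2d+1}\log N)$ entries.

\begin{algorithm}[ht]
\caption{Multiscale search\label{alg:search}}
\begin{algorithmic}
\STATE Start from any model $\theta=(\g w,h)$ with a strict classifier.
\FOR{$\lfloor2\log_2N\rfloor+3$ rounds}
\FORALL{choices of one pattern in $\mathcal P_e(h)$ for each pair $e=(j,k)$, $j<k$}
\STATE Look for a strict classifier $h'$ with the prescribed signs. If there is one, compute its least squares parameters.
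\ENDFOR
\STATE Replace $\theta$ by the best model found, if it has a smaller error.
\ENDFOR
\RETURN $\theta$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Each choice of patterns costs $\O(N)$, so Algorithm~\ref{alg:search} runs in time $N(K\log N)^{\O(dn^2)}$. We show that it is exact on the event of Proposition~\ref{prop:growth}. The factors $L$ below do not depend on $L_2$.

Consider a round starting from $\theta$, and let $s_e=\Delta_e(\hat\theta,\theta)\leq2$ for every pair $e$, adjacent or not. Take the smallest listed $t$ with $Kt\geq s_e$. Some grid point at this scale is within $t$ of $\g g_e(\hat h)$, so its pattern is consistent with $\hat h$. By (R2), there are two cases.
\begin{itemize}
\item If $s_e\leq K/N$, then $t=1/N$ and there are at most $L\leq K$ free points. The list then contains the complete sign pattern of $\g g_e(\hat h)$, which we select.
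\item If $s_e>K/N$, then $t<2s_e/K$. We select this pattern. It has at most $LNs_e/K$ free points, all with $|\g g_e(\hat h)^T\xb_i|\leq Ls_e/K$.
\end{itemize}
The linear program for the selected patterns is feasible, since $\hat h$ has the prescribed signs. Let $h'$ be the classifier that it returns. If $h'$ and $\hat h$ give different labels to a point, that point is free for the pair formed by these labels. There are at most $LN/K$ such points, so $G(\hat{\g w},h')\leq LN/K$.

By \eqref{eq:basic} and Lemma~\ref{lem:local}, this has two consequences for $L_2$ large enough. First, $(\hat{\g w},h')$ is local, with no renumbering since $\hat{\g w}$ is close to $\g w^\circ$. Second, after the first round, the current model satisfies $G(\theta)\leq N$ and is local up to renumbering. Renumbering only permutes the lists and reverses signs, so in each later round we may assume that $\theta$ is local.

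In such a round, let $\Phi$ be the largest $\Phi_e(\hat\theta,s_e)$ over the pairs $e\in E$ with $s_e>K/N$, and let $\Phi=0$ if there is none. Since $h'$ and $\hat h$ are local, each point where they disagree is free for such a pair $e=(j,k)$. At that point, $|(\hat{\g w}_j-\hat{\g w}_k)^T\xb_i|\leq L(\alpha_e(\hat\theta)+s_e)$. Hence $\|f_{(\hat{\g w},h')}-f_{\hat\theta}\|^2\leq L\Phi^2/K$. By \eqref{eq:upper} and Proposition~\ref{prop:growth},
\[
 G(\hat{\g w},h')\leq\frac L{\sqrt K}(\Phi+\Phi^2)\leq\frac L{\varepsilon\sqrt K}\,G(\theta)\leq\frac12G(\theta).
\]
Fitting the parameters to $h'$ can only decrease the error. Each round after the first thus at least halves $G$, and it reaches $G=0$ if $\Phi=0$.

Finally, if $\Phi>0$, then $\Phi\geq K^{3/2}/N$, and Proposition~\ref{prop:growth} gives $G(\theta)\geq1/N$. After $\lfloor2\log_2N\rfloor+2$ rounds, we have $G(\theta)<1/N$ and hence $\Phi=0$. The last round therefore returns a global minimizer.
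\end{proof}

\section{Conclusions}

For fixed $n$ and $d$, we showed that i) $\O(N^{d(n-1)})$ regressions and $\O(N^D)$ other operations solve every instance of PWA regression, and ii) the exact least squares solution can be computed in almost linear time on noisy trajectories of stable, nondegenerate PWA systems.

The second result is not a worst-case bound, and with continuous boundaries the algorithm does not certify its answer. The powers of $\log N$ grow with $n$ and $d$, and the required $N$ depends on the system, so the bounds do not establish practical efficiency. Open cases include a model with more modes than the system, a system outside the model class, and regions that touch without sharing a facet.

\end{document}
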